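# Universal Encoders for an Infinite Alphabet Have Sharp Tail Thresholds When the Decoder Knows the Source

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider block coding of stationary ergodic sources on the positive integers, with finite marginal entropy, when the decoder knows the source and the deterministic encoder does not. Every fixed-length encoder, however long its codewords, has error probability tending to one on some memoryless source of finite entropy. For a rate $R$ above the entropy rate $h$ we find the minimax value of the upper limit of the error probability under a tail constraint. If $h>0$ and $\limsup P\{X>x\}\log\log x\le c$, the value is $1-\exp(-c/h)$ for memoryless sources and $\min\{1,c/h\}$ for ergodic sources. If $h=0$ and $\limsup P\{X>x\}\sqrt{\log x}\le d$, it is $\min\{1,2d/\sqrt R\}$. Almost every random binning attains all three values. For variable-length coding of memoryless sources with vanishing error and vanishing redundancy, no monotone moment condition weaker than $E\{\log X\}<\infty$ suffices.**

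***Index Terms*—Universal source coding, countably infinite alphabet, informed decoder, random binning.**

## I. Introduction

A source code has two ends, and the source law may be unknown at only one of them. If it is unknown at both, then the memoryless sources of finite entropy on an infinite alphabet have no universal code, as shown by Kieffer [1] and by Györfi, Páli, and van der Meulen [2]. The counterexample in [2] puts a known mass on one unknown point of each set
$$D_k=\{2^k,\dots,2^{k+1}-1\}.$$
In that example only the ignorance of the decoder matters. The encoder can compress the indices $k$, whose law it knows, and a decoder that knows the source can recover the letters from them. This paper asks whether something similar is always possible: is there a universal *encoder*, if the decoder is told the source?

Let $\mathcal X=\{1,2,\dots\}$, and take logarithms to base 2. A *source* $P$ is a stationary ergodic process $X_1,X_2,\dots$ on $\mathcal X$ with $H(X_1)<\infty$. Its entropy rate is $h(P)$, and $X^n=(X_1,\dots,X_n)$. Every source has the asymptotic equipartition property (AEP): $-n^{-1}\log P(X^n)\to h(P)$ in probability [3].

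An *encoder* $f=\{f_n\}$ is a sequence of maps from $\mathcal X^n$ into countable sets. Put
$$e_n(f,P)=\min_g P\{g(f_n(X^n))\ne X^n\},\qquad \bar e(f,P)=\limsup_{n\to\infty}e_n(f,P).$$
The decoder $g$ may thus depend on $P$. We call $f$ *universal* for a class if $\bar e(f,P)=0$ for all its members.

An encoder has *rate* $R>0$ if $f_n$ takes values in $\{1,\dots,M_n\}$, where $M_n=\lceil2^{nR}\rceil$. A *random binning* of rate $R$, as in Cover [4], is obtained by drawing all the values $f_n(\boldsymbol x)$ independently and uniformly. It is drawn once, and the source may then be chosen against it.

We measure the tail of a source by
$$c(P)=\limsup_{x\to\infty}P\{X_1>x\}\log\log x,\qquad d(P)=\limsup_{x\to\infty}P\{X_1>x\}\sqrt{\log x}.$$
Our main result, Theorems 2 and 3, determines the following values, the infimum being over encoders of rate $R$.

| Class of sources | $\inf_f\sup_P\bar e(f,P)$ |
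|---|---|
| memoryless, $h(P)=h\in(0,R)$, $c(P)\le c$ | $1-\exp(-c/h)$ |
| ergodic, $h(P)=h\in(0,R)$, $c(P)\le c$ | $\min\{1,c/h\}$ |
| ergodic, $h(P)=0$, $d(P)\le d$ | $\min\{1,2d/\sqrt R\}$ |

So entropy helps the encoder, and sources of zero entropy need the strongest tail condition. Informally, a deterministic encoder can hash a large letter only by using the rest of the block as a seed. There are about $2^{nh}$ typical seeds if $h>0$. If $h=0$ there may be only $n$, one for each position of the letter. Each seed yields $nR$ bits, so trouble begins with letters of about $2^{nh}$ or $n^2R$ binary digits, respectively.

We first show that some restriction on the sources is needed.

**Theorem 1:** Suppose that each $f_n$ has a finite range, of any size. Then there is a memoryless source $P$ of finite entropy with $e_n(f,P)\to1$.

*Proof:* We apply Lemma 1 of the Appendix. Let $G_0$ be empty, and let $G_m$ consist of $m$ letters, each of probability $1/(m^2(m+1))$. This distribution has finite entropy. Let $W_m$ be the set of all $m$-simple words of length at most $m^2$.

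Put $r=\lceil n^{3/4}\rceil$. The probability that none of $Z_1,\dots,Z_n$ falls in a group $G_m$ with $m\ge r$ is $(1-1/r)^n\to0$. The probability that two of them fall in the same such group is at most $n^2\sum_{m\ge r}m^{-4}\to0$. Outside these two events, $Z^n\in W_m$ for some $m\ge r$. Hence the source given by the lemma has $e_n\ge(1-1/r)(1-o(1))$. □

*Remark 1:* In [2] the bad source is drawn from a prior that is fixed before the code. That method is unavailable here. If $h(P)<\rho<R$, take typical sets of size at most $2^{n\rho}$. Under random binning, the expected $P$-probability of the typical blocks that share a bin with another typical block is at most $2^{n(\rho-R)}$. This is summable, so $\bar e(f,P)=0$ a.s. By Fubini's theorem, for every prior on the sources with $h(P)<R$, some encoder of rate $R$ works for almost every source. Our bad sources are therefore built from the encoder.

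## II. One Random Binning Gives Error Bounds for All Sources at Once

**Theorem 2:** Almost every random binning $f$ of rate $R$ has the following properties, simultaneously for all sources $P$ with $h=h(P)<R$.

a) If $h>0$ and $P$ is memoryless, then $\bar e(f,P)\le1-\exp(-c(P)/h)$.

b) If $h>0$, then $\bar e(f,P)\le c(P)/h$.

c) If $h=0$, then $\bar e(f,P)\le2d(P)/\sqrt R$.

*Proof:* We separate the statistics of a source from the names of its letters (Step 1). We then bound the number of collisions that any choice of names can cause (Step 2). This bound is applied to positive entropy in Step 3 and to zero entropy in Step 4.

*Step 1)* We use the following form of the theorem of Davisson [5, Theorem 8] and Kieffer [1]; see also [6, Proposition 1]. There are distributions $Q_n$ on $\mathcal X^n$ such that
$$E\left\{\log\frac{P(X^n)}{Q_n(X^n)}\right\}=o(n)\quad\text{for every source with }E\{\log X_1\}<\infty.\tag{1}$$

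Given any source, let $a_1,a_2,\dots$ be distinct letters that include its support and have probabilities $\mu_1\ge\mu_2\ge\cdots$. Define the *rank* $Z_i$ by $X_i=a_{Z_i}$. Since $j\mu_j\le1$, we have Wyner's inequality [7],
$$E\{\log Z_1\}\le H(X_1)<\infty.$$
Thus (1) applies to the process of ranks, and $L_n=\log(P(X^n)/Q_n(Z^n))$ has mean $o(n)$. Also $E\{2^{-L_n}\}\le1$, so the negative part of $L_n$ has mean at most 1. Consequently $E|L_n|=o(n)$.

By the AEP, the sets
$$T_n(\rho)=\{\boldsymbol z\in\mathcal X^n:Q_n(\boldsymbol z)\ge2^{-n\rho}\},$$
which do not depend on the source, satisfy
$$|T_n(\rho)|\le2^{n\rho},\qquad P\{Z^n\in T_n(\rho)\}\to1\quad\text{if }\rho>h(P).\tag{2}$$

*Step 2)* Put $t(x)=\log x+2\log(1+\log x)+2$. Summation over $D_0,D_1,\dots$ gives
$$\sum_x2^{-t(x)}\le\frac14\sum_{k\ge0}\frac1{(k+1)^2}<\frac12.$$
For a nonempty finite list $\boldsymbol b=(b_1,\dots,b_J)$ of letters, repetitions being allowed, let $t(\boldsymbol b)=\sum_jt(b_j)$. Then $\sum_{\boldsymbol b}2^{-t(\boldsymbol b)}\le1$. Define
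$$S_n(\rho,\boldsymbol b)=\{(b_{z_1},\dots,b_{z_n}):\boldsymbol z\in T_n(\rho),\ \max_iz_i\le J\}.$$

For a finite $S\subset\mathcal X^n$ let $\Delta(S)=|S|-|f_n(S)|$. This quantity is nondecreasing in $S$. Reveal the values of $f_n$ on $S$ one at a time. Each repeats an earlier value with conditional probability at most $|S|/M_n$. Hence, if $\gamma\ge1$ and $|S|\le2^{n\rho}$,
$$E\{\gamma^{\Delta(S)}\}\le(1+\gamma|S|/M_n)^{|S|}\le2^\kappa,\qquad\kappa=2\gamma\,2^{n(2\rho-R)}.$$
By Markov's inequality, with probability at least $1-n^{-2}$,
$$\sum_{\boldsymbol b}2^{-t(\boldsymbol b)}\gamma^{\Delta(S_n(\rho,\boldsymbol b))}\le n^22^\kappa.$$

Take $\gamma=2$ and, if $2\rho<R$, also $\gamma=2^{n(R-2\rho)}$. By the Borel–Cantelli lemma, almost every $f$ has the following property. For each rational $\rho>0$ there is an $n_0$ such that, for all $n\ge n_0$ and all $\boldsymbol b$,
$$\Delta(S_n(\rho,\boldsymbol b))\le t(\boldsymbol b)+4\cdot2^{n(2\rho-R)}+2\log n,\tag{3}$$
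$$\Delta(S_n(\rho,\boldsymbol b))\le\frac{t(\boldsymbol b)+2+2\log n}{n(R-2\rho)}\qquad\text{if }2\rho<R.\tag{4}$$
No source occurs in this property. We fix such an $f$ for the rest of the proof.

*Step 3)* Let $h>0$. We may assume $c(P)<\infty$. Choose $\epsilon>0$ with $3\epsilon<\min\{h,R-h\}$ and a rational $\rho\in(h,h+\epsilon)$. Put $J=\lfloor2^{n\epsilon}\rfloor$, and define $\xi_n$ by $\log\log\xi_n=n(h-3\epsilon)$.

Let $A_n$ consist of the blocks whose rank sequence lies in $T_n(\rho)$, whose ranks are at most $J$, whose letters are at most $\xi_n$, and whose probability is at most $2^{-n(h-\epsilon)}$. Since $E\{\log Z_1\}<\infty$, we have $nP\{Z_1>J\}\to0$. With (2) and the AEP this gives
$$P(A_n^c)\le P\{\max_{i\le n}X_i>\xi_n\}+o(1).$$

For $j\le J$ let $b_j=a_j$ if $a_j\le\xi_n$, and $b_j=1$ otherwise. Then $A_n\subset S_n(\rho,\boldsymbol b)$ and $t(\boldsymbol b)=O(2^{n(h-2\epsilon)})$.

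Let the decoder choose one member of $A_n$ from each bin that meets $A_n$. It misses exactly $\Delta(A_n)$ members. By (3) their total probability is at most
$$2^{-n(h-\epsilon)}\left(O(2^{n(h-2\epsilon)})+4\cdot2^{n(2h+2\epsilon-R)}+2\log n\right)\to0.$$
Therefore
$$e_n(f,P)\le P\{\max_{i\le n}X_i>\xi_n\}+o(1),\qquad\limsup_n\,nP\{X_1>\xi_n\}\le\frac{c(P)}{h-3\epsilon}.$$
Part b) follows from the union bound on letting $\epsilon\to0$. For a memoryless source the probability involving the maximum equals $1-(1-P\{X_1>\xi_n\})^n$, which gives part a).

*Step 4)* Let $h=0$. We may assume $d(P)<\infty$. Fix a rational $\rho\in(0,R/2)$. Now let $A_n$ consist of the blocks whose rank sequence lies in $T_n(\rho)$ and whose letters $x$ all satisfy $\log x\le n^2R$. For all $j$ let $b_j=a_j$ if $\log a_j\le n^2R$, and $b_j=1$ otherwise.

Call the largest rank in a block its *height*. By stationarity a block of height $J$ has probability at most $\mu_J$. Let $A_{n,J}$ be the set of members of $A_n$ of height at most $J$. Then $A_{n,J}\subset S_n(\rho,(b_1,\dots,b_J))$.

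From each bin that meets $A_n$, let the decoder choose a member of $A_n$ of least height. For every $J$ it then misses exactly $\Delta_J=\Delta(A_{n,J})$ members of $A_{n,J}$. By summation by parts and (4), the missed members of $A_n$ have total probability at most
$$\sum_J\mu_J(\Delta_J-\Delta_{J-1})=\sum_J(\mu_J-\mu_{J+1})\Delta_J\le\frac{\sum_j\mu_jt(b_j)+2+2\log n}{n(R-2\rho)}.$$

For each $\epsilon>0$ there is a constant $C_\epsilon$ with $t(x)\le(1+\epsilon)\log x+C_\epsilon$. Moreover, $P(A_n^c)\le nP\{\log X_1>n^2R\}+o(1)$ by (2). Adding the two contributions, we get
$$e_n(f,P)\le\frac{(1+\epsilon)\,E\min\{\log X_1,n^2R\}}{n(R-2\rho)}+o(1).$$
Finally,
$$E\min\{\log X_1,n^2R\}=\int_0^{n^2R}P\{\log X_1>s\}\,ds\le(2d(P)+o(1))\,n\sqrt R.$$
Letting $n\to\infty$ and then $\epsilon,\rho\to0$ proves part c). □

## III. No Encoder Improves on These Bounds in the Worst Case

**Theorem 3:** Let $f$ be any encoder of rate $R$, let $0<h<R$, and let $c,d\in[0,\infty]$.

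a) There is a memoryless source with $h(P)=h$, $c(P)\le c$, and $\bar e(f,P)\ge1-\exp(-c/h)$.

b) There is a source with $h(P)=h$, $c(P)\le c$, and $\bar e(f,P)\ge\min\{1,c/h\}$.

c) There is a source with $h(P)=0$, $d(P)\le d$, and $\bar e(f,P)\ge\min\{1,2d/\sqrt R\}$.

*Proof:* If the claimed bound is zero, a source with finite alphabet will do, so assume $c,d>0$. Part a) is proved in Step 1. Step 2 describes a construction, which is specialized to parts b) and c) in Steps 3 and 4. Each source is built in levels, and level $j$ defeats the encoder at one block length $n_j$.

*Step 1)* Put $\lambda_j=\min\{c/h,j\}$. Level $j$ consists of $j^3$ groups of $j$ abstract letters each. These letters share the probability $\lambda_j/n_j$ equally. Let $n_j$ increase so fast that
$$n_j\sum_{i>j}i/n_i\to0,$$
that the levels have total probability below $1/2$, and that the entropy is below $h$ when the remaining probability is put on one further letter. By continuity we can instead spread the remaining probability over a finite set $G_0$ so that the entropy is exactly $h$.

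Let $Z_1,Z_2,\dots$ be i.i.d. with this law. By the AEP there are sets $F_n$ with $\Pr\{Z^n\in F_n\}\to1$ and $|F_n|\le2^{n(h+o(1))}$. Number the groups $G_1,G_2,\dots$ level by level. If $G_m$ is in level $j$, let $W_m$ be the set of $m$-simple words in $F_{n_j}$.

Lemma 1 gives a memoryless source $P$ of entropy $h$, whose letters of level $j$ are at most
$$x_j=|G_0|+j^5+jM_{n_j}^{|F_{n_j}|}.$$
We have $\log\log x_j\le n_j(h+o(1))$. For large $x$ let $j$ be the least index with $x_j>x$. Only levels $j,j+1,\dots$ contain letters above $x$, so
$$P\{X_1>x\}\log\log x\le(\lambda_j+o(1))(h+o(1)).$$
Since $j\to\infty$ with $x$, this shows that $c(P)\le c$.

Take $n=n_j$. The block $Z^n$ contains no letter of level $j$ with probability at most $\exp(-\lambda_j)$. It contains a letter of a higher level, or lies outside $F_n$, with probability $o(1)$. Two of its entries fall in the same group of level $j$ with probability at most $\lambda_j^2/j^3\le1/j$. In all other cases $Z^n\in W_m$ for a group of level $j$. By Lemma 1,
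$$e_{n_j}(f,P)\ge(1-1/j)(1-\exp(-\lambda_j)-o(1)),$$
which proves part a).

*Step 2)* Let $\beta\in(0,1]$ be the bound claimed in b) or c). We overwrite a background process periodically, in the manner of Toeplitz sequences [8].

A *shape* is a possibly empty sequence $(k_1,\dots,k_s)$ of positive integers. Its *weight* is $k=k_1+\dots+k_s$. The words of this shape are the $2^k$ elements of $D_{k_1}\times\dots\times D_{k_s}$. Level $j$ will have a list of $N_j$ shapes, each with at most $j$ terms. Here $N_j=1$ in part b) and $N_j=2\binom{2j}j$ in part c). For the $\theta$th shape, of weight $k(\theta)$, we shall choose $j$ words $u(\theta,1),\dots,u(\theta,j)$.

First choose periods $p_j$, and put $m_0=1$, $m_j=jN_jp_j$, and $n_j=\lfloor\beta p_j\rfloor$. We require that $m_{j-1}$ divide $p_j$ and that
$$p_j\ge2^j,\qquad n_j\ge j^2,\qquad n_j^2R\ge j^2,\qquad p_j\sum_{i>j}i/p_i\to0.\tag{5}$$
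Let $U_j$ be uniform modulo $m_j$, with $U_{j+1}\equiv U_j\pmod{m_j}$. Adding 1 to every $U_j$ is an ergodic transformation of zero entropy, the odometer. Let $\{B_i\}_{i\in\mathbb Z}$ be i.i.d. on a finite subset of $\mathcal X$ and independent of $\{U_j\}$.

Put $X^{(0)}=B$, and obtain $X^{(j)}$ from $X^{(j-1)}$ as follows. Whenever $p_j$ divides $i+U_j$, read the residue of $(i+U_j)/p_j$ modulo $jN_j$ as a pair $(\theta,\ell)$, by a fixed bijection. Write the word $u(\theta,\ell)$ over the positions starting at $i$.

A given position is overwritten at level $j$ with probability at most $j/p_j$. Hence $X=\lim_jX^{(j)}$ exists coordinatewise a.s. It is a factor of the product of the odometer and an i.i.d. process, so it is stationary and ergodic. Level $j$ supplies at most $2j^24^j$ letters, with total probability at most $j2^{-j}$, so $H(X_1)<\infty$. Thus $X$ is a source; call it $P$.

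We choose the words by induction on $j$. Write $n=n_j$. Let $V\in\{1,\dots,p_j\}$ be the first positive time at which $p_j$ divides $V+U_j$, and let $(\Theta,\Lambda)$ be the pair read at that time. Let $Y$ be the block of $X^{(j-1)}$ in positions $1,\dots,n$.

The triple $(V,\Theta,\Lambda)$ is a bijective function of $U_j$, so its components are independent and uniform. Since $m_{j-1}$ divides $p_j$, the block $Y$ is a function of $V$ and $B_1,\dots,B_n$. Therefore $\Theta$, $\Lambda$, and $(V,Y)$ are independent.

Let $y[v,u]$ denote the block $y$ with the word $u$ written from position $v$ on. If $V\le n-j+1$, the word starting at $V$ lies inside $\{1,\dots,n\}$. No other word of level $j$ then meets this interval, because $n\le p_j$. So in this case the first $n$ letters of $X^{(j)}$ are $Y[V,u(\Theta,\Lambda)]$.

For each $\theta$ we shall specify a set $C_\theta$ of values $(v,y)$ of $(V,Y)$, all with $v\le n-j+1$, such that
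$$C_\theta=\emptyset\qquad\text{or}\qquad jM_n^{|C_\theta|}\le2^{k(\theta)}.\tag{6}$$
In the first case choose the words $u(\theta,\ell)$ arbitrarily. In the second case the vector
$$\big(f_n(y[v,u])\big)_{(v,y)\in C_\theta}$$
takes at most $M_n^{|C_\theta|}$ values as $u$ runs through the words of the $\theta$th shape. Choose $j$ distinct words with the same vector.

Condition on values of $V,Y,\Theta$ with $(V,Y)\in C_\Theta$. The $j$ values of $\Lambda$ give distinct, equally likely blocks of $X^{(j)}$ with one codeword, and a decoder recovers at most one of them. By (5), the first $n$ letters of $X$ and $X^{(j)}$ differ with probability $o(1)$. Hence
$$e_{n_j}(f,P)\ge(1-1/j)\Pr\{(V,Y)\in C_\Theta\}-o(1).\tag{7}$$

*Step 3)* For part b), the shape of level $j$ has a single term $k_j$. The overwritten positions are then exactly those with $p_1\mid i+U_1$. Put $\alpha=1-1/p_1$, and choose the background with $H(B_1)=h/\alpha$.

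Consider the process that equals $X$ at the overwritten positions and 0 elsewhere. It is a factor of the odometer with finite marginal entropy, so its entropy rate is zero. Given its first $n$ letters, $X^n$ is equivalent to the background letters in the other $\alpha n+O(1)$ positions. Thus $h(P)=h$.

Given $V$, these background letters also determine $Y$. By the AEP for $B$, some set of at most $p_j2^{n(h+o(1))}=2^{n(h+o(1))}$ values of $(V,Y)$ has probability $1-o(1)$. Let $C_1$ consist of its members with $v\le n-j+1$. Then $\Pr\{(V,Y)\in C_1\}\to\beta$. The choice
$$k_j=\lceil|C_1|\log M_n+\log j\rceil+1$$
satisfies (6), so (7) gives $\bar e(f,P)\ge\beta$.

The letters of level $j$ are below $x_j=2^{k_j+1}$, and $\log\log x_j\le n_j(h+o(1))$. For large $x$ let $j$ be the least index with $x_j>x$. By (5),
$$P\{X_1>x\}\log\log x\le\frac{1+o(1)}{p_j}\,n_j(h+o(1))\to\beta h\le c.$$
This proves part b).

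*Step 4)* For part c), let $B_i=1$ for all $i$. Then $X$ is a factor of the odometer, so $h(P)=0$. Also $Y$ is a function of $V$.

To obtain the constant 2, we use both single letters of about $n^2R$ digits and runs of smaller letters with about $n^2R$ digits in all. Put $w=\lfloor n^2R/j\rfloor$. The shapes of level $j$ are the sequences of Lemma 2 (see Appendix) for $K=j$, with every term multiplied by $w$. By that lemma and (5),
$$k(\theta)\le n^2R\le n\log M_n,\qquad E\{k(\Theta)\}\ge w(j-\sqrt j)=(1-o(1))n^2R.$$

Let $C_\theta$ be the set of values $(v,y)$ of $(V,Y)$ with
$$1\le v\le\frac{k(\theta)}{\log M_n}-j.$$
All these $v$ are at most $n-j$. There is one pair for each $v$, and $\log M_n\ge1$, so (6) holds. Moreover,
$$\Pr\{(V,Y)\in C_\Theta\}\ge\frac1{p_j}\left(\frac{E\{k(\Theta)\}}{\log M_n}-j-1\right)\to\beta.$$
By (7), $\bar e(f,P)\ge\beta$.

It remains to bound the tail. Let $x>2$. A letter of $D_{vw}$ can exceed $x$ only if $v>(\log x-1)/w$. By Lemma 2, the probability that level $j$ writes a letter above $x$ in position 1 is at most
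$$\frac1{2p_j}\sqrt{\frac{jw}{\log x-1}}\le\frac{\beta\sqrt R}{2\sqrt{\log x-1}}.\tag{8}$$

The letters of level $j$ are below $x_j=2^{n_j^2R+1}$. For large $x$ let $j$ be the least index with $x_j>x$. Lower levels contribute nothing to $P\{X_1>x\}$. By (5), higher levels contribute $o(1/p_j)$, which is $o(1/\sqrt{\log x})$ because $x<x_j$. With (8) this gives $d(P)\le\beta\sqrt R/2\le d$. □

Theorems 2 and 3 together give the table of Section I. In terms of moments they have the following consequence.

**Corollary 1:** There is an encoder of rate $R$ that is universal for the sources with $h(P)<R$ that satisfy at least one of the following conditions:

i) $h(P)>0$ and $E\{\log\log(X_1+1)\}<\infty$;

ii) $E\{\sqrt{\log X_1}\}<\infty$.

Conversely, let $f$ have rate $R$, let $0<h<R$, and let $\varphi:\mathcal X\to[0,\infty)$. If $\varphi(x)=o(\log\log x)$, then $\bar e(f,P)=1$ for some memoryless source of entropy $h$ with $E\{\varphi(X_1)\}<\infty$. If $\varphi(x)=o(\sqrt{\log x})$, the same holds for some source of zero entropy rate.

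*Proof:* Condition i) gives $c(P)=0$, and condition ii) gives $c(P)=d(P)=0$. So Theorem 2 applies.

For the converse, use the constructions for Theorem 3 a) and c) with $c=d=\infty$. Level $j$ has probability at most $j/n_j$. For large $j$ its letters satisfy $\log x\le2^{2hn_j}$ in the first case and $\log x\le n_j^2R+1$ in the second. In either case $\varphi\le\psi(n_j)$ on these letters, for a function $\psi(n)=o(n)$ that does not depend on the choice of the $n_j$. Let the $n_j$ grow so fast that, in addition, $\sum_jj\psi(n_j)/n_j<\infty$. □

## IV. The Logarithmic Moment Condition Cannot Be Weakened if the Redundancy Must Vanish

The codes in [2] have variable length, and their redundancy per letter is required to tend to zero. We now impose the same requirement. Let $f_n$ take finite binary strings as values, and let $l_n$ be the length of $f_n(X^n)$.

For a nondecreasing $\varphi:\mathcal X\to[0,\infty)$, let $\mathcal M_\varphi$ be the set of distributions $\mu$ with $H(\mu)<\infty$ and $\sum_x\mu(x)\varphi(x)<\infty$. We identify $\mu$ with its memoryless source.

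**Theorem 4:** There is a variable-length encoder such that
$$e_n(f,\mu)\to0\quad\text{and}\quad\limsup_n\frac{E\{l_n\}}n\le H(\mu)\qquad\text{for all }\mu\in\mathcal M_\varphi\tag{9}$$
if and only if $\liminf_{x\to\infty}\varphi(x)/\log x>0$.

*Proof:* If the lower limit is positive, Shannon codes for the distributions $Q_n$ in (1) satisfy (9). Suppose that it is zero and that (9) holds. We make (9) locally uniform by a category argument (Step 1), and then add entropy that the encoder cannot detect (Step 2).

*Step 1)* At most $2^{nr+1}$ blocks with $l_n\le nr$ are decoded correctly. So the AEP and $e_n\to0$ give $\mu^n\{l_n\le nr\}\to0$ for $r<H(\mu)$. Hence $E(H(\mu)-l_n/n)^+\to0$. By (9) also $E(l_n/n-H(\mu))^+\to0$, and therefore
$$\mu^n\{l_n>nr\}\to0\qquad\text{for }r>H(\mu).\tag{10}$$

Put $\eta(s)=-s\log s$, and give $\mathcal M_\varphi$ the metric
$$\operatorname{dist}(\mu,\mu')=\sum_x(1+\varphi(x))|\mu(x)-\mu'(x)|+\sum_x|\eta(\mu(x))-\eta(\mu'(x))|.$$
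The space is complete, being isometric to a closed subset of $\ell^1\times\ell^1$. Finitely supported distributions are dense, as is seen by moving a far tail to the letter 1. The entropy is 1-Lipschitz. For fixed $n$ and $r$, both $e_n(f,\mu)$ and $\mu^n\{l_n>nr\}$ are continuous in $\mu$.

By Baire's theorem there are an integer $N$ and a ball, with center $\mu_0$ and radius $3\delta$, on which $e_n\le0.1$ for all $n\ge N$. Put $r=H(\mu_0)+\delta/4$. On the concentric open ball of radius $\delta/4$ we have $r-\delta/2<H(\mu)<r$.

By (10) and Baire's theorem again, this smaller ball has a nonempty open subset $O$ on which $\mu^n\{l_n>nr\}\le0.1$ for all $n$ beyond a common bound. Fix a finitely supported $\mu\in O$.

*Step 2)* Since $\varphi$ is nondecreasing, we can let $k\to\infty$ along a sequence with $\varphi(2^{k+1})/k\to0$. Put $n=\lceil k/\delta\rceil$. For large $k$ the set $D_k$ is disjoint from the support of $\mu$. For $a\in D_k$, let $\mu_a$ be $(1-1/n)\mu$ plus a mass $1/n$ at $a$. Let $\bar\mu$ be the average of the $\mu_a$. Then
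$$\max_{a\in D_k}\operatorname{dist}(\mu_a,\mu)\to0,\qquad\operatorname{dist}(\bar\mu,\mu)=\frac{k+\log n}n+o(1)\to\delta.$$
So for large $k$ every $\mu_a$ lies in $O$, and $e_n(f,\bar\mu)\le0.1$.

Let $A$ be the set of blocks with exactly one entry in $D_k$. We have $\bar\mu^n(A)=(1-1/n)^{n-1}>1/3$. On $A$ the measure $\bar\mu^n$ equals the average of the measures $\mu_a^n$. Hence $\bar\mu^n(A\cap\{l_n>nr\})\le0.1$.

Consider the blocks of $A$ that have $l_n\le nr$ and are recovered by an optimal decoder for $\bar\mu$. Their total probability exceeds $0.1$, and there are at most $2^{nr+1}$ of them.

Given $A$, the entries outside $D_k$ are i.i.d. with law $\mu$. Thus $-n^{-1}\log\bar\mu^n(X^n)$ tends to $H(\mu)+\delta>r$ in conditional probability. Every subset of $A$ with at most $2^{nr+1}$ elements therefore has probability $o(1)$, a contradiction. □

*Remark 2:* If any fixed positive redundancy is allowed, then $c(P)=0$ suffices for memoryless sources. Let $\hat H_n$ be the entropy of the empirical distribution. Then $E\{\hat H_n\}\le H(\mu)$ and $\hat H_n\to H(\mu)$ in probability [9]. Send $m=\lceil\hat H_n/\epsilon\rceil+1$ in unary, followed by the output of an encoder of rate $m\epsilon$ from Theorem 2. The expected rate is at most $H(\mu)+2\epsilon+o(1)$. With probability tending to one, $m$ lies in a fixed finite set of values with $m\epsilon>H(\mu)$, so the error vanishes.

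*Remark 3:* Coding with a law known only to the decoder has been studied over finite alphabets. Adler and Maggs [10] consider two-way protocols. Andoni *et al.* [11] encode sets of i.i.d. items using shared randomness, and show that deterministic schemes cannot exploit the prior in their model. Haramaty and Sudan [12] give deterministic schemes with an additive term of order $\log\log N$ on $N$ letters, when the encoder knows the law approximately.

The closest work known to us is that of Bauwens and Zimand [13]. They construct one randomized compressor that competes with every decompressor. They also bound from below the overhead and the randomness needed for strings of a given length [13, Propositions 1.3 and 1.4]. The scale $\log\log x$ is to be expected from these results and from Newman's theorem [14]. Our pigeonhole count is of the kind usual for such bounds. The union bound over short descriptions in Theorem 2 is likewise a familiar device; see, e.g., [15].

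In the present problem the encoder has no randomness except what the source supplies. To our knowledge the resulting dependence on the entropy rate, the scale $\sqrt{\log x}$, the exact minimax values, and Theorem 4 are new.

*Remark 4:* Silva and Piantanida [16] show that all memoryless sources of finite entropy have a universal code if only the expected fraction of wrong letters must vanish. By Theorem 1, no fixed-length code achieves this for the block error, even with an informed decoder.

Our good encoders are obtained by random choice, and we give no efficient construction. We also leave open whether there is a criterion, like that of [1], for the existence of a universal encoder for an arbitrary class.

## Appendix

Let $G_0,G_1,\dots$ be disjoint finite sets, nonempty except possibly $G_0$. For $m\ge1$, call a word *$m$-simple* if exactly one of its entries lies in $G_m$ and all the others lie in $G_0\cup\dots\cup G_{m-1}$. The length of a word $z$ is denoted by $|z|$.

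**Lemma 1:** Let $Z_1,Z_2,\dots$ be i.i.d. on $\bigcup_mG_m$, the letters within each $G_m$, $m\ge1$, being equally likely. Let $W_m$ be a finite set of $m$-simple words, and let $f_n$ take at most $M_n<\infty$ values. Then there is an injection $\sigma:\bigcup_mG_m\to\mathcal X$ with $\sigma(G_0)=\{1,\dots,|G_0|\}$ and
$$\max\sigma(G_m)\le\sum_{i<m}|G_i|+|G_m|\prod_{z\in W_m}M_{|z|},\qquad m\ge1,$$
such that the process $X_i=\sigma(Z_i)$ satisfies, for every $n$,
$$e_n\ge\sum_{m\ge1}\left(1-\frac1{|G_m|}\right)\Pr\{Z^n\in W_m\}.$$

*Proof:* Suppose that $\sigma$ has been defined on $G_0,\dots,G_{m-1}$. For $z\in W_m$ and $a\in\mathcal X$, form $z[a]$ by replacing the entry from $G_m$ with $a$ and applying $\sigma$ to the other entries. The vector $(f_{|z|}(z[a]))_{z\in W_m}$ takes at most $\Pi=\prod_{z\in W_m}M_{|z|}$ values. Among the first $|G_m|\Pi$ unused integers $a$, some $|G_m|$ have the same vector. Let $\sigma$ map $G_m$ onto them.

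Enlarge $W_m$ by letting the distinguished entry of each word run through $G_m$. This creates no new words $z[a]$. The enlarged sets are disjoint for different $m$. Each splits into classes of $|G_m|$ equally likely words whose images under $\sigma$ share a codeword. A decoder recovers at most one word of each class. □

**Lemma 2:** For every integer $K\ge1$ there is a list of $2\binom{2K}K$ possibly empty sequences of positive integers, each with sum at most $K$, with the following properties. A uniformly chosen member has expected sum at least $K-\sqrt K$. For every real $v>0$, its expected number of terms that are at least $v$ is at most $\frac12\sqrt{K/v}$.

*Proof:* Half of the list consists of copies of the one-term sequence $(K)$. The other half has one member for each walk of $2K$ steps $\pm1$ from 0 to 0. If the excursions of the walk from 0 have lengths $2i_1,\dots,2i_r$, the member consists of the positive numbers among $i_1-1,\dots,i_r-1$. Its sum is $K-r$.

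Put $\pi_i=\binom{2i}i4^{-i}$. A simple random walk is at 0 at time $2i$ with probability $\pi_i$, and first returns there at that time with probability $\pi_{i-1}-\pi_i$. Also $\sum_{a+b=m}\pi_a\pi_b=1$ for all $m\ge0$ [17, Ch. III]. So a uniformly chosen walk from 0 to 0 has on average
$$\frac1{\pi_K}\sum_{a+b=K-i}\pi_a(\pi_{i-1}-\pi_i)\pi_b=\frac{\pi_{i-1}-\pi_i}{\pi_K}$$
excursions of length $2i$. For an integer $0\le v\le K$, it therefore has on average $\pi_v/\pi_K-1$ excursions with $i>v$.

The sequence $\sqrt i\,\pi_i$ increases, since the square of the ratio of consecutive terms is $(2i+1)^2/(4i(i+1))>1$. For an integer $1\le v\le K$, the expected number of terms that are at least $v$, taken over the whole list, is thus
$$\frac12+\frac12\left(\frac{\pi_v}{\pi_K}-1\right)=\frac{\pi_v}{2\pi_K}\le\frac12\sqrt{\frac Kv}.$$
For $v>K$ the number is zero, and a real $v$ may be replaced by $\lceil v\rceil$.

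Finally, $\sqrt K\,\pi_K\ge\pi_1=1/2$. Hence the mean number of excursions is $1/\pi_K-1\le2\sqrt K$, and the expected sum over the whole list is at least $K-\sqrt K$. □
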